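# Does In-Context Recall Need Hand-Built Attention? Convergence, Bayes-Optimality and Unseen Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Nguyen-Tang proved that a one-layer transformer reaches the Bayes risk of a noisy in-context recall task at a linear rate and generalizes to unseen output words. In their theorem, the key-query matrix is a known solution of the task multiplied by one trainable scalar. We obtain these conclusions for softmax attention whose weights start at zero and are learned from a finite sample, without knowledge of the triggers, the output words or the noise level. The sentence distribution is arbitrary, provided that the answer occurs only after the trigger. Although the loss is non-convex, normalized gradient descent converges at a linear rate to excess risk $\tilde O(|\mathcal Q|/M)$, for $|\mathcal Q|$ triggers and $M$ samples, uniformly in the noise level. The same bound holds for every unseen output word if the answer cannot be guessed from the rest of the sentence. When the training set is sufficiently varied, the statistical error falls to $O(\ln(4/\delta)/M)$ on every valid test sentence, with confidence $1-\delta$.

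## 1 Introduction

A language model that has read "The parcel went to Maya, so send the invoice to" may continue with "Maya", which it must find in the context, or with a generic word such as "the". The in-context recall task of Bietti et al. (2023), with the noise token added by Chen et al. (2025), isolates this choice. A trigger word is followed by an output word somewhere in a sentence, and the sentence ends with the trigger. The label is either that output word or a noise token $\tau$.

The most complete training guarantee we know for this task is Theorem 5.4 of Nguyen and Nguyen-Tang (2025), cited below as [NN]. For vocabulary size $N$ and noise level $\alpha$, it bounds the excess risk after $t$ steps of normalized gradient descent (NGD) by

$$
\frac{\ln(2/\delta)}{2M\big(\min(\alpha,1-\alpha)-\sqrt{\ln(2/\delta)/(2M)}\big)}+(N-1)e^{-\eta t}. \tag{1}
$$

Their Theorem 5.5 extends the prediction to unseen output words. Both theorems set the key-query matrix to $\lambda\sum_{q\in\mathcal Q}E(q)(\tilde E(q)-E(\tau))^\top$ and train only $\lambda$. This matrix already lists the triggers and tells the model where to look. Their experiments suggest that softmax attention can find a good matrix by itself, and they leave guarantees for non-parameterized models to future work.

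We prove such a guarantee for the attention weights. Our contributions are the following.

- Section 2 defines a model whose fixed parts do not depend on the task instance. Every word has its own unconstrained attention vector, initialized at zero.
- Section 3 proves that NGD learns to attend to the answer at a linear rate (Theorem 3.2). The result holds for every training set in which answers occur only after their triggers.
- Section 4 contains the main results. Theorem 4.2 gives convergence to the Bayes risk from a finite sample, and Theorem 4.3 gives out-of-distribution (OOD) generalization.
- For varied training sets, Theorem 4.4 gives a bound of the form (1) on every test sentence, without the factor $1/\min(\alpha,1-\alpha)$. Proposition 4.5 shows that OOD generalization can fail when the answer also occurs elsewhere in the sentence.

### 1.1 Related Work

Apart from [NN], analyses of recall tasks mostly treat the start of training. Bietti et al. (2023) study a few gradient steps, and Chen et al. (2025) study one. Kawata et al. (2025) use an early-phase analysis to relate data diversity to the emergence of induction heads. Vural et al. (2026) analyze three steps with random embeddings.

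A second line of work follows attention to convergence. Tarzanagh et al. (2023) show that gradient descent can converge to locally optimal directions. Vasudeva et al. (2025) prove global convergence of NGD when tokens from different examples are nearly orthogonal. That assumption fails here, since sentences share words and the answer of one can be a distractor in another. Li et al. (2024) use the logarithm of the attention mass, which gives a convex loss in their setting. Huang et al. (2024) analyze NGD for a one-to-one token map. Gonon et al. (2026) prove max-margin alignment for match-and-copy along trajectories assumed to reach zero loss.

Boix-Adserà et al. (2024) showed that an identity term in the value matrix enables copying of unseen symbols; see also Lazić et al. (2026). Like [NN], we keep such a term.

Our proofs borrow several ideas. Comparing the norm of an iterate with its correlation to a separator is the perceptron argument of Novikoff (1962). The second phase of our analysis follows margin analyses of NGD for linear classifiers (Nacson et al., 2019; Ji and Telgarsky, 2021). Smoothing a frequency according to the confidence level follows Mourtada (2025), and the discretization behind our margin bound is standard. The new ingredients are the argument that ends the non-convex first phase and the use of the same geometry to control unseen words.

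## 2 Problem Setup

**Notations.** We write $[N]=\{1,\dots,N\}$. Norms are Euclidean for vectors and Frobenius for weight matrices. The letters $C$ and $c$ denote positive absolute constants, which we do not optimize. $\mathrm{KL}(a\|b)$ is the divergence between Bernoulli distributions with means $a$ and $b$.

**Definition 2.1 (Data model).** Let $\mathcal Q,\mathcal O\subset[N]$ be disjoint sets of triggers and output words. Let $\tau=N+1$, $\alpha\in[0,1)$ and $H\ge3$. A context $z\in[N+1]^H$ is *valid*, with trigger $q\in\mathcal Q$ and answer $y\in[N]\setminus\mathcal Q$, if $z_H=q$ and

- (I) the bigram $(q,y)$ occurs in $z$;
- (II) every $\tau$ is preceded by $q$;
- (III) every $q$ before position $H$ is followed by $y$ or $\tau$.

An instance is any distribution over valid contexts with answers in $\mathcal O$. An independent coin sets the label $z_{H+1}$ to $\tau$ with probability $\alpha$ and to $y$ otherwise. A sentence is *clean* if its label is $y$.

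The Bayes risk is $L_{\rm Bayes}=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$.

**Definition 2.2.** A *decoy* is an occurrence of the answer that is not preceded by the trigger. An instance is *decoy-free* if its contexts have no decoys. Let $z^\square$ be $z$ with every occurrence of the answer replaced by a blank. An instance is *unguessable* if $\Pr[y=o\mid z^\square]\le1/3$ for all $o\in\mathcal O$ and all possible $z^\square$.

**Comparisons to existing works.** Definition 2.1 is the model of [NN], without uniformity of $q$ and $y$ and without their condition on the other triggers. The two properties in Definition 2.2 are additional, and we state where each is used. The generator in the experiments of [NN] has both.

**One-layer transformers.** We use the architecture of [NN] with softmax attention. The vectors $E(j),\tilde E(j)\in\mathbb R^d$, for $j\in[N+1]$, are orthonormal. The unembedding $U$ has rows $E(j)^\top$. With $\tilde E(z_0)=0$, the logits $\xi$ are given by

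$$
x_h=E(z_h)+\tilde E(z_{h-1}),\qquad \pi_h=\frac{e^{x_H^\top Wx_h}}{\sum_{k}e^{x_H^\top Wx_k}},\qquad \phi=V\sum_h\pi_hx_h,\qquad \xi=U\phi+UF(x_H+\phi).
$$

For $s>0$ and $\beta\in\mathbb R$, we take

$$
W=\sum_{k\in[N]}E(k)w_k^\top,\qquad V=sI,\qquad F=E(\tau)\Big(\frac{\beta}{1+s}\sum_{j\in[N+1]}E(j)-E(\tau)\Big)^{\!\top}. \tag{2}
$$

The vectors $w_k\in\mathbb R^d$ are free parameters. The only restriction on $W$ is that the query reads the current word. Nothing in (2) refers to $\mathcal Q$, $\mathcal O$ or $\alpha$.

The attention score of position $h$ is $\langle w_q,x_h\rangle$. Let $P_j=\sum_{h:z_h=j}\pi_h$ be the attention mass on word $j$. Then $U\phi=(sP_j)_j$ and $F(x_H+\phi)=(\beta-sP_\tau)E(\tau)$, so

$$
\xi_j=sP_j\quad(j\in[N]),\qquad \xi_\tau=\beta. \tag{3}
$$

The model predicts $p=\mathrm{softmax}(\xi)$. We write $L$ for the population cross-entropy and $L_{\rm emp}$ for its average over $M$ i.i.d. training sentences.

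## 3 Warmup: Learning Where to Attend

This section is deterministic and ignores label noise.

### 3.1 The Geometry of Valid Contexts

In a valid context, each position $h$ with $z_h\ne y$ has a *gap vector*

$$
g_h=E(y)+\tilde E(q)-x_h .
$$

There is at least one such position, namely $h=H$. Comparing with the position of the answer in a bigram $(q,y)$ gives

$$
1-P_y\le\sum_{h:z_h\neq y}e^{-\langle w_q,g_h\rangle}. \tag{4}
$$

Let $w_q^*=\tilde E(q)-E(\tau)$. This is the vector that [NN] build into their model. We use it only in the analysis. Call $w$ *$q$-signed* if $\langle w,\tilde E(i)\rangle\le0$ for all $i\ne q$.

**Lemma 3.1.** *Every gap vector $g$ with trigger $q$ is $q$-signed and satisfies $\langle w_q^*,g\rangle=1$ and $\|g\|\le2$. Moreover, for every $q$-signed $w$ and every $\rho\in\mathbb R$,*

$$
\langle w,g\rangle\ge\rho-\sqrt3\,\|w-\rho w_q^*\|. \tag{5}
$$

*Proof.* If $z_h=\tau$, then $g=E(y)-E(\tau)$ by (II), and we put $g^\circ=g$. Otherwise $z_{h-1}\ne q$ by (III), and $g=g^\circ-\tilde E(z_{h-1})$ with $g^\circ=E(y)+\tilde E(q)-E(z_h)$. The first claims follow by inspection. In both cases $\langle w_q^*,g^\circ\rangle=1$, $\|g^\circ\|\le\sqrt3$ and $\langle w,g\rangle\ge\langle w,g^\circ\rangle$. The Cauchy–Schwarz inequality gives (5). ∎

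### 3.2 Convergence Rate of Normalized Gradient Descent

Fix between $1$ and $M$ valid contexts without decoys. Their *attention error* is

$$
R(W)=\sum_m\big(1-P^{(m)}\big)=\sum_qR_q(w_q),
$$

where $P^{(m)}$ is the mass on the answer of context $m$, and $R_q$ collects the contexts with trigger $q$.

**Theorem 3.2.** *Let $0<\eta\le1/200$ and $T\ge C|\mathcal Q|\ln(MH)/\eta$. Start from $w_k=0$ for all $k$, and take $T$ steps of $W\leftarrow W-\eta\nabla R/\|\nabla R\|$. For each trigger $q$ of the training contexts, the result is $w_q=B_q\hat w_q$, where $B_q\ge\eta T/(15|\mathcal Q|)$ and*

1. *$\langle\hat w_q,g\rangle\ge0.95$ for every training gap vector $g$ with trigger $q$;*
2. *$\|\hat w_q-w_q^*/2\|^2\le1/2$;*
3. *$\hat w_q$ is $q$-signed.*

*Proof (Sketch).* A context enters the gradient with weight $P(1-P)$, which is small both when it is solved and when it is badly wrong. The iterates could therefore diverge while ignoring some contexts.

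Put $r=\|w\|^2/\langle w,w_q^*\rangle$. By (5), no score gap is below $-3r/4$. Until the error is small, an entropy bound then shows that the gradient-weighted average gap is at most $3r/4+O(\ln MH)$. Linear growth of $\|w\|$ requires this average to be about $r$, so this first phase must end. In the second phase the error decays geometrically. The full proof is in Appendix A. ∎

Item 2 is what limits the weights placed on individual words. It replaces the exact structure assumed in [NN].

## 4 Noisy Learning

### 4.1 Approximation Capabilities

The excess loss splits into a calibration error and an attention error.

**Lemma 4.1.** *Let $a\in(0,1)$ and $\beta=s+\ln\frac a{1-a}$. On every valid context, the expected loss over the label is at most*

$$
L_{\rm Bayes}+\mathrm{KL}(\alpha\|a)+Ne^{-s}+s(1-\alpha)(1-P_y).
$$

*Proof.* Put $\gamma=\beta-s$. By convexity, $e^{sP_j}\le1+(e^s-1)P_j$, so $\sum_{j\le N}e^{sP_j}\le e^s+N$. By (3), the expected loss is at most

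$$
\ln(e^\beta+e^s+N)-(1-\alpha)sP_y-\alpha\beta\le\ln(1+e^\gamma)-\alpha\gamma+Ne^{-s}+s(1-\alpha)(1-P_y).
$$

Finally, $\ln(1+e^\gamma)-\alpha\gamma=L_{\rm Bayes}+\mathrm{KL}(\alpha\|a)$. ∎

### 4.2 Training Dynamics and Generalization from a Finite Sample

**Training algorithm.** Let $\delta\in(0,1)$, and assume $\kappa:=\ln(4/\delta)/M\le1/2$.

> **Algorithm 1.** Input: $M$ sentences and parameters $s,\eta,T,\delta$.
>
> 1. Set all $w_k=0$, and fix $\beta=\beta_0\ge s+14\eta T+\ln(MH)$.
> 2. Take $T$ steps of $W\leftarrow W-\eta\nabla L_{\rm emp}/\|\nabla L_{\rm emp}\|$. The gradient is with respect to $(w_k)_{k\in[N]}$, and a zero gradient gives no step.
> 3. Let $\bar\alpha$ be the fraction of labels equal to $\tau$, clipped to $[\kappa,1-\kappa]$. Set $\beta=s+\ln\frac{\bar\alpha}{1-\bar\alpha}$.

During Step 2 the model over-predicts the noise token. Sentences labelled $\tau$ are then already fitted, and the gradient of the cross-entropy nearly points along that of the attention error on the clean sentences. Step 3 is the plug-in estimate of [NN], with clipping.

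Theorems 4.2–4.4 assume a decoy-free instance, $s>0$, $0<\eta\le1/200$ and $T\ge C|\mathcal Q|\ln(MH)/\eta$. Their proofs are in Appendix B.

**Theorem 4.2 (Main result).** *For every $\alpha\in[0,1)$, with probability at least $1-\delta$, Algorithm 1 returns a model with*

$$
L-L_{\rm Bayes}\le\varepsilon:=C(1+s)\frac{|\mathcal Q|\ln N+\ln(1/\delta)}{M}+Ne^{-s}+s\,e^{-c\eta T/|\mathcal Q|}.
$$

With $s=\ln(NM)$, the excess risk is $\tilde O(|\mathcal Q|/M)$ after $O(|\mathcal Q|\ln(MH)/\eta)$ steps. The dependence on the vocabulary size is only polylogarithmic.

The term $s|\mathcal Q|/M$ cannot be removed from this bound. Take $\alpha=0$, $2\le|\mathcal Q|\le M$ and contexts $(q,y,q)$, and give $|\mathcal Q|-1$ triggers probability $1/M$ each. Each of these is absent from the sample with probability at least $1/4$. An absent trigger keeps $w_q=0$, so its loss is at least $\xi_q-\xi_y=s/3$. The expected excess risk is therefore at least $s(|\mathcal Q|-1)/(12M)$.

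**OOD generalization to unseen output words.** For $y'\in[N]\setminus(\mathcal O\cup\mathcal Q)$, let $L^{y'}$ be the population loss when every bigram $(q,y)$ is replaced by $(q,y')$ and the clean label becomes $y'$. This is the test used in [NN]. The word $y'$ may have been a frequent distractor in training, so its weight may be strongly negative.

**Theorem 4.3.** *If the instance is unguessable, then with probability at least $1-\delta$,*

$$
L^{y'}-L_{\rm Bayes}\le\varepsilon\qquad\text{for all } y'\in[N]\setminus(\mathcal O\cup\mathcal Q).
$$

*Without unguessability, the same holds with $\varepsilon+2s\max_{q,o}\Pr[y=o\mid q]$ in place of $\varepsilon$.*

In particular, three output words suffice when the answer is uniform and independent of the rest of the context.

**Guarantees on every sentence.** Call a training set *varied* if each trigger has 50 clean sentences, indexed by $l$, with the following properties. Sentence $l$ has answer $y_l$, contains $\tau$, and contains a bigram $(i_l,j_l)$ with $j_l\notin\{y_l,\tau\}$. Each of the three lists $(y_l)$, $(i_l)$ and $(j_l)$ has distinct entries.

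**Theorem 4.4.** *With probability at least $1-\delta$, the following holds whenever the training set is varied. On every valid context, with any answer $y\in[N]\setminus\mathcal Q$ and with or without decoys, the Kullback–Leibler divergence of the true label distribution from the prediction is at most*

$$
\frac{128\ln(4/\delta)}{M}+Ne^{-s}+s\,e^{-c\eta T/|\mathcal Q|}.
$$

For $s=\eta T/|\mathcal Q|$ this has the form of (1), with a slower exponential rate and no factor $1/\min(\alpha,1-\alpha)$. By Pinsker's inequality, it also bounds the errors in $p_y$ and $p_\tau$ on each test sentence.

For example, take the noisy generator of [NN] with $H\ge9$, at least 100 output words and at least 100 filler words. Each new sentence extends the unfinished list of a given trigger with probability at least $(1-\alpha)/(8|\mathcal Q|)$. By a Chernoff bound, $M\ge C|\mathcal Q|\ln(2|\mathcal Q|/\delta)/(1-\alpha)$ samples are varied with probability at least $1-\delta$.

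### 4.3 The Role of Decoys

**Proposition 4.5.** *Let $\alpha=0$, $\mathcal Q=\{q\}$ and $|\mathcal O|\ge3$. Let $u,y'\in[N]\setminus(\mathcal O\cup\mathcal Q)$ be distinct. Take contexts $(u,y,q,y,q)$ with $y$ uniform on $\mathcal O$. This instance is unguessable. Yet gradient descent on $L_{\rm emp}$ from $W=0$, with any nonnegative step sizes and any $s>0$ and $\beta$, always has $p_{y'}\le1/2$ on the test context $(u,y,q,y',q)$.*

*Proof.* For a training sentence, put $v_h=\mathbb 1\{z_h=y\}-p_{z_h}$. The negative derivative of its loss with respect to the score of position $h$ is $s\pi_h(v_h-\sum_k\pi_kv_k)$. At the two positions holding $y$ this is positive, and the two values agree whenever the two scores agree.

The vectors $\tilde E(u)$ and $\tilde E(q)$ occur only at these two positions. By induction, $\langle w_q,\tilde E(u)\rangle=\langle w_q,\tilde E(q)\rangle$ at all times. Output words occur only as answers and $y'$ never occurs, so $\langle w_q,E(y)\rangle\ge0=\langle w_q,E(y')\rangle$. In the test context, position 2 therefore scores at least as high as position 4. Hence $p_y\ge p_{y'}$. ∎

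**Remark 4.6.** For an instance with decoys, Step 2 can discard every clean sentence whose label occurs in the first position or after two different words. This removes exactly the clean sentences with decoys. Theorem 4.2 then holds for every instance, with the extra term $s\Pr[z\text{ has a decoy}]$. Theorem 4.4 holds unchanged if the retained set is varied. The only change in the proofs is to restrict the error event in Lemma B.2 to contexts without decoys.

## 5 Conclusion

The attention pattern that earlier guarantees built into the model can be learned by NGD from a finite sample. The resulting transformer approaches the Bayes risk at a linear rate and recalls words that were never labels.

We have not settled the fully non-parameterized question of [NN]. Our value and feed-forward matrices keep a fixed, instance-independent form, and the query reads only the current word. The noise bias is held large during training and then set by counting. Training all three matrices jointly remains open.

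## Appendix A Missing Proofs in Section 3

### A.1 The Gradient of the Attention Error

Fix a trigger $q$ of the training contexts, and write $w=w_q$ and $w^*=w_q^*$. Below, $m$ ranges over contexts with this trigger, and $h$ over their positions that do not hold the answer.

Let $n_m$ count the occurrences of the answer in context $m$. Since there are no decoys, they all have the same score. Hence

$$
P^{(m)}=\frac1{1+S_m},\qquad S_m=\frac1{n_m}\sum_he^{-\langle w,g_{m,h}\rangle}.
$$

Define

$$
c_{m,h}=P^{(m)}\pi^{(m)}_h=\frac{(P^{(m)})^2}{n_m}e^{-\langle w,g_{m,h}\rangle},\qquad \Phi=\sum_{m,h}c_{m,h}=\sum_mP^{(m)}(1-P^{(m)}).
$$

Differentiation gives

$$
-\nabla R_q=\Phi\,\bar g,\qquad \bar g=\sum_{m,h}\frac{c_{m,h}}{\Phi}\,g_{m,h}. \tag{6}
$$

By Lemma 3.1 and $\|w^*\|=\sqrt2$, the vector $\bar g$ is $q$-signed, $\langle w^*,\bar g\rangle=1$, and $1/\sqrt2\le\|\bar g\|\le2$.

Any two scores in a context differ by at most $2\|w\|$, so every attention weight is at least $e^{-2\|w\|}/H$. Using $P(1-P)\ge\min(P,1-P)/2$ and $\Phi\le R_q$, we obtain

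$$
\frac{e^{-2\|w\|}}{3H}\le\|\nabla R_q\|\le2R_q. \tag{7}
$$

There are at most $MH$ pairs $(m,h)$, and $\langle w,g_{m,h}\rangle\le\ln(1/c_{m,h})$. Bounding the entropy of the weights $c_{m,h}/\Phi$ by $\ln(MH)$ gives

$$
\langle w,\bar g\rangle\le\ln(MH/\Phi). \tag{8}
$$

### A.2 One Trigger

**Lemma A.1.** *Let $w_0=0$ and $w_{t+1}=w_t-\eta_t\nabla R_q(w_t)/\|\nabla R_q(w_t)\|$, with arbitrary $0<\eta_t\le1/200$. Put $A_t=\sum_{k<t}\eta_k$. There is an absolute constant $C_0$ with the following property. Whenever $A_t\ge C_0\ln(MH)$, there is $B_t\ge A_t/\sqrt2$ such that $w_t/B_t$ satisfies items 1–3 of Theorem 3.2.*

*Proof.* By (6), $w_{t+1}=w_t+\theta_t\bar g_t$ with $\theta_t=\eta_t/\|\bar g_t\|$. Thus every $w_t$ is $q$-signed, which gives item 3. Put

$$
G_t=\sum_{k<t}\theta_k=\langle w_t,w^*\rangle,\qquad B_t=\sum_{k<t}\eta_k\|\bar g_k\|.
$$

Then $\|w_t\|\le A_t\le2G_t$ and $A_t/\sqrt2\le B_t\le2A_t$.

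By Cauchy–Schwarz, $\|w_t\|^2\le A_t^2\le G_tB_t$. Therefore

$$
\|w_t-B_tw^*/2\|^2=\|w_t\|^2-B_tG_t+B_t^2/2\le B_t^2/2,
$$

which is item 2. It remains to prove item 1. Let $t_1$ be the first time at which $R_q\le1/100$, with $t_1=\infty$ if there is none.

**First phase.** For $t\ge1$, let $r_t=\|w_t\|^2/G_t$. Since $G_t/\sqrt2\le\|w_t\|\le2G_t$, we have $G_t/2\le r_t\le4G_t$. Expanding the square gives $\|w_t-r_tw^*/2\|^2=r_t^2/2$. By (5), every gap vector satisfies

$$
\langle w_t,g\rangle\ge\big(\tfrac12-\sqrt{3/2}\big)r_t\ge-\tfrac34r_t .
$$

Hence $P^{(m)}\ge e^{-3r_t/4}/H$ for every $m$. If $1\le t<t_1$, some context also has $1-P^{(m)}>1/(100M)$. So $\Phi_t\ge e^{-3r_t/4}/(100MH)$, and (8) gives

$$
\langle w_t,\bar g_t\rangle\le\tfrac34r_t+\ln(100M^2H^2).
$$

Put $K=2\ln(100M^2H^2)+1$. Since $\eta_t^2\le2\eta_t\theta_t\le\theta_t$,

$$
\begin{aligned}
r_{t+1}G_{t+1}&=\|w_t\|^2+2\theta_t\langle w_t,\bar g_t\rangle+\eta_t^2\\
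&\le r_tG_t+\theta_t\big(\tfrac32r_t+K\big)=r_tG_{t+1}+\theta_t\big(\tfrac12r_t+K\big).
\end{aligned}
$$

Using $1+x/2\le(1-x)^{-1/2}$ with $x=\theta_t/G_{t+1}$, we get

$$
r_{t+1}+2K\le(r_t+2K)\Big(1+\frac{\theta_t}{2G_{t+1}}\Big)\le(r_t+2K)\sqrt{G_{t+1}/G_t}.
$$

Thus $(r_t+2K)/\sqrt{G_t}$ is non-increasing for $1\le t\le t_1$.

Suppose that $t\le t_1$ and $G_t\ge K$. Let $t_0\le t$ be the first time with $G_{t_0}\ge K$. Since $\theta_k\le1\le K$, we have $G_{t_0}\le2K$. Then

$$
\frac{\sqrt{G_t}}2\le\frac{r_t+2K}{\sqrt{G_t}}\le\frac{r_{t_0}+2K}{\sqrt{G_{t_0}}}\le6\sqrt{G_{t_0}}\le6\sqrt{2K}.
$$

It follows that $G_t\le288K$ for all $t\le t_1$. Consequently, $A_t>576K$ implies $t>t_1$, and in that case $B_{t_1}\le1152K$.

**Second phase.** Let $v=w_{t+1}-w_t$, so that $|\langle v,g\rangle|\le2\eta_t\le1$ for every gap vector. The function $S\mapsto S/(1+S)$ is concave, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Therefore

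$$
\begin{aligned}
R_q(w_{t+1})-R_q(w_t)&\le\sum_{m,h}c_{m,h}\big(e^{-\langle v,g_{m,h}\rangle}-1\big)\\
&\le-\Phi_t\eta_t\big(\|\bar g_t\|-4\eta_t\big)\le-0.97\,\Phi_t\eta_t\|\bar g_t\|.
\end{aligned}
$$

The last step uses $4\eta_t\le0.02\le0.03\|\bar g_t\|$. In particular, $R_q$ decreases at every step.

For $t\ge t_1$, every $P^{(m)}$ is at least $0.99$, so $\Phi_t\ge0.99R_q(w_t)$. Iterating the last display yields

$$
R_q(w_t)\le e^{-0.96(B_t-B_{t_1})}.
$$

Also $e^{-\langle w_t,g_{m,h}\rangle}\le HS_m\le2HR_q(w_t)$. Hence

$$
\langle w_t,g_{m,h}\rangle\ge0.96B_t-1152K-\ln(2H).
$$

Since $K=O(\ln MH)$, the right side is at least $0.95B_t$ when $C_0$ is large enough. ∎

### A.3 Proof of Theorem 3.2

Let $n\le\min(|\mathcal Q|,M)$ be the number of triggers in the training contexts. Each $w_q$ follows the update of Lemma A.1 with step size

$$
\eta_{q,t}=\eta\,\|\nabla R_q\|/\|\nabla R\|\in(0,\eta].
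$$

Write $A_{q,t}$ for its path length. It suffices to show that $A_{q,T}\ge\eta T/(10|\mathcal Q|)$ for all these triggers. The theorem then follows from Lemma A.1, since $10\sqrt2<15$.

At each time, $\sum_q\eta_{q,t}\ge\eta$. Call a step *large* if $\eta_{q,t}\ge\eta/(2n)$. The large steps at each time sum to at least $\eta/2$. So the large steps of some trigger $q_0$ sum to at least $\eta T/(2n)$.

Let $t$ be the time of its last large step. Then $A_{q_0,t}\ge\eta T/(2n)-\eta\ge C_0\ln(MH)$. By Lemma A.1 and (4), $R_{q_0}\le MHe^{-A_{q_0,t}/2}$ at that time. For every other training trigger $q$, (7) gives

$$
\frac{e^{-2A_{q,t}}}{3H}\le\|\nabla R\|\le2n\|\nabla R_{q_0}\|\le4M^2He^{-A_{q_0,t}/2}.
$$

Thus $A_{q,T}\ge A_{q_0,t}/4-\ln(4MH)$, and this also holds for $q=q_0$. The right side is at least $\eta T/(10|\mathcal Q|)$ when $C$ is large enough. ∎

## Appendix B Missing Proofs in Section 4

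Let $R$ be the attention error of the clean training sentences. Let $W_t^\circ$ be the NGD iterates on $R$, and let $W_t$ be those of Algorithm 1.

For triggers with a clean training sentence, take $\hat w_q$ and $B_q$ from Theorem 3.2. For the others, put $\hat w_q=0$, which also satisfies items 2 and 3. The *margin* of a valid context is

$$
\mu(z)=\min_{h:z_h\ne y}\langle\hat w_q,g_h\rangle .
$$

### B.1 From the Cross-Entropy to the Attention Error

**Lemma B.1.** *On every valid context with $\mu(z)\ge0.02$, the output of Algorithm 1 has $1-P_y\le e^{-c\eta T/|\mathcal Q|}$.*

*Proof.* A positive margin means that the trigger has a clean training sentence, so we may assume that one exists. We first show that $\|W_T-W_T^\circ\|\le1$.

By (3), during Step 2,

$$
\frac MsL_{\rm emp}=R+\Psi+\text{const},\qquad \Psi=\frac1s\sum_{m=1}^M\ln\Big(e^{\beta_0}+\sum_{j\le N}e^{sP_j^{(m)}}\Big).
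$$

We have $\nabla\Psi=\sum_m\sum_{j\le N}p_j^{(m)}\nabla P_j^{(m)}$, with $p_j^{(m)}\le e^{s-\beta_0}$. Since $\|\nabla\pi_h\|\le2\pi_h$, it follows that $\|\nabla\Psi\|\le2Me^{s-\beta_0}$.

All iterates have norm at most $\eta T$. By (7) and the choice of $\beta_0$, at every iterate

$$
\|\nabla\Psi\|/\|\nabla R\|\le6e^{-12\eta T}<1.
$$

Hence the normalized gradients of $L_{\rm emp}$ and $R$ differ there by at most $12e^{-12\eta T}$.

Next, $\|\nabla\ln c_{m,h}\|\le4$. Differentiating (6) shows that the Hessian of $R_q$ has operator norm at most $8\Phi\le12\|\nabla R_q\|$. The Hessian of $R$ is block diagonal, so $\nabla R/\|\nabla R\|$ is 12-Lipschitz. The distances $D_t=\|W_t-W_t^\circ\|$ therefore satisfy

$$
D_{t+1}\le(1+12\eta)D_t+12\eta e^{-12\eta T},\qquad D_0=0.
$$

This gives $D_T\le(1+12\eta)^Te^{-12\eta T}\le1$.

Each score gap under $W_T$ is thus at least $0.02B_q-2$. By (4),

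$$
1-P_y\le H\exp\big(2-\eta T/(750|\mathcal Q|)\big).
$$

The lower bound on $T$ absorbs the factor $He^2$. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.2.** *With probability at least $1-\delta/2$ over the sample,*

$$
(1-\alpha)\Pr_z[\mu(z)<0.94]\le\varepsilon_0:=C\,\frac{|\mathcal Q|\ln N+\ln(1/\delta)}M .
$$

*Proof.* Each $\hat w_q$ lies in the span of the $2(N+1)$ embedding vectors, and item 2 gives $\|\hat w_q\|\le\sqrt2$. Round its coordinates in this basis toward zero to multiples of $1/800$, and call the result $v_q$. A gap vector has at most four nonzero coordinates, each equal to $\pm1$. So

$$
|\langle v_q-\hat w_q,g\rangle|\le0.005 .
$$

The integer vector $800v_q$ has $\ell_1$ norm at most its squared $\ell_2$ norm, which is at most $k_0=2\cdot800^2$. Hence $v=(v_q)_{q\in\mathcal Q}$ belongs to a fixed set of size at most $(4N+5)^{k_0|\mathcal Q|}$.

Say that $v$ *errs* on a sentence if the sentence is clean and one of its gap vectors has $\langle v_q,g\rangle<0.945$. By item 1, our $v$ errs on no training sentence.

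A fixed $v$ with error probability above $\varepsilon_0$ makes no training error with probability at most $e^{-\varepsilon_0M}$. By a union bound, with probability at least $1-\delta/2$, our $v$ has error probability at most $\varepsilon_0$.

Finally, $v$ errs on every clean sentence with $\mu(z)<0.94$, and being clean is independent of $z$. ∎

With probability at least $1-\delta$, the conclusions of Lemmas B.2 and C.1 both hold. Averaging Lemma 4.1 over contexts and applying Lemma B.1 gives

$$
L-L_{\rm Bayes}\le128\kappa+Ne^{-s}+se^{-c\eta T/|\mathcal Q|}+s(1-\alpha)\Pr_z[\mu(z)<0.02]. \tag{9}
$$

The last term is at most $s\varepsilon_0$. ∎

### B.3 Proof of Theorem 4.3

We work on the same event, which does not depend on $y'$. Let $z'$ be the test context obtained from $z$. It is valid with answer $y'$, so (9) holds for $L^{y'}$ with $\mu(z')$ in place of $\mu(z)$.

For $o\in\mathcal O$, put $\psi_q(o)=\langle\hat w_q,E(o)-\tilde E(o)\rangle$. Let $X_q$ consist of two output words with the largest values of $\psi_q$, or of all output words if there are fewer than two. We claim that

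$$
y\notin X_q\quad\Longrightarrow\quad\mu(z')\ge\mu(z)-0.92. \tag{10}
$$

Take a position $h$ with $z'_h\ne y'$. Then $z'_h=z_h\ne y$, and the two gap vectors at $h$ are related by

$$
g'_h=g_h+E(y')-E(y)+\mathbb 1\{z_{h-1}=y\}\big(\tilde E(y)-\tilde E(y')\big).
$$

Since $\hat w_q$ is $q$-signed,

$$
\langle\hat w_q,g_h'\rangle\ge\langle\hat w_q,g_h\rangle-\big(\psi_q(y)-\langle\hat w_q,E(y')\rangle\big).
$$

Define

$$
u=\frac13\sum_{o\in X_q\cup\{y\}}\big(E(o)-\tilde E(o)\big)-E(y').
$$

This vector is orthogonal to $w_q^*$, and $\|u\|^2=5/3$. Among the three words in the sum, $y$ has the smallest value of $\psi_q$. By item 2,

$$
\psi_q(y)-\langle\hat w_q,E(y')\rangle\le\langle\hat w_q,u\rangle=\langle\hat w_q-w_q^*/2,u\rangle\le\sqrt{5/6}<0.92 .
$$

This proves (10).

Suppose the instance is unguessable. Since there are no decoys, both $z'$ and $q$ are functions of $z^\square$. Moreover, $\Pr[y\notin X_q\mid z^\square]\ge1/3$. Therefore

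$$
\tfrac13\Pr[\mu(z')<0.02]\le\Pr[\mu(z')<0.02,\ y\notin X_q]\le\Pr[\mu(z)<0.94].
$$

The last term of (9) is then at most $3s\varepsilon_0$, which proves the first statement. For the second, (10) gives

$$
\Pr[\mu(z')<0.02]\le\Pr[\mu(z)<0.94]+2\max_{q,o}\Pr[y=o\mid q]. \qquad ∎
$$

### B.4 Proof of Theorem 4.4

Fix $q$. Its 50 sentences supply the training gap vectors

$$
E(y_l)-E(\tau)\qquad\text{and}\qquad E(y_l)+\tilde E(q)-E(j_l)-\tilde E(i_l),
$$

where $i_l\ne q$ by (III). The average of these 100 vectors is $w_q^*/2+u$, where

$$
u=\frac1{50}\sum_lE(y_l)-\frac1{100}\sum_lE(j_l)-\frac1{100}\sum_l\tilde E(i_l).
$$

The vector $u$ is orthogonal to $w_q^*$. The entries of each list are distinct and the cross terms are nonpositive, so

$$
\|u\|^2\le\frac1{50}+\frac1{200}+\frac1{200}=0.03 .
$$

Put $x=\|\hat w_q-w_q^*\|$. Item 1 gives $0.95\le\langle\hat w_q,w_q^*\rangle/2+x\|u\|$. Item 2 is equivalent to $\|\hat w_q\|^2\le\langle\hat w_q,w_q^*\rangle$. Together they imply

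$$
x^2\le2-\langle\hat w_q,w_q^*\rangle\le0.1+0.35x,
$$

so $x<0.54$. By (5) with $\rho=1$, every valid context has

$$
\mu(z)\ge1-0.54\sqrt3>0.02 .
$$

The divergence in the theorem equals the expected loss on that context minus $L_{\rm Bayes}$. Lemmas 4.1, B.1 and C.1 give the stated bound. ∎

## Appendix C Technical Lemma

**Lemma C.1.** *With probability at least $1-\delta/2$, we have $\mathrm{KL}(\alpha\|\bar\alpha)\le128\kappa$.*

*Proof.* Put $v=\alpha(1-\alpha)$, $\bar v=\bar\alpha(1-\bar\alpha)$ and $\Delta=|\alpha-\bar\alpha|$.

By Bernstein's inequality, the empirical frequency of $\tau$ is within $\sqrt{2v\kappa}+\kappa$ of $\alpha$ with probability at least $1-2e^{-M\kappa}=1-\delta/2$. Clipping moves it by at most $\kappa$. Since $v\le\bar v+\Delta$,

$$
\Delta\le\sqrt{2\bar v\kappa}+\sqrt{2\Delta\kappa}+2\kappa\le\sqrt{2\bar v\kappa}+\Delta/2+3\kappa .
$$

Clipping also ensures $\bar v\ge\kappa/2$, so $\kappa\le\sqrt{2\bar v\kappa}$. Hence $\Delta\le8\sqrt{2\bar v\kappa}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\alpha\|\bar\alpha)\le\Delta^2/\bar v\le128\kappa$. ∎
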